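**TECHNICAL NOTE**

Claude

*Autonomous unpublished manuscript*

# A Lattice Barrier to Exact Lifting with General Integer Variables

We study how the cost of a cutting plane for the general integer knapsack set grows with the dimension of the face it defines. Sequential lifting reaches dimension $k$ in randomized time $2^{O(k\log\log k)}$ times a polynomial. We prove that any method that reaches dimension $10m$, with $n$ variables to choose from, can be used to approximate the length of a shortest vector in every $m$-dimensional lattice within a factor $n^{10}$. Hence, if approximation within polynomial factors is intractable, no polynomial algorithm guarantees dimension $n^{\varepsilon}$ for any $\varepsilon>0$. If such approximation needs exponential time, sequential lifting is optimal up to a factor $O(\log\log k)$ in the exponent. Both bounds hold even if high dimension is required only on instances whose lifting is sequence independent.

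*Subject classifications:* integer programming: theory, lifting, facets, computational complexity, lattices.

## 1. Introduction

Each variable that is lifted exactly adds a dimension to the face defined by an inequality. For the 0–1 knapsack set, this process can be carried all the way to a facet in quadratic time (Zemel 1989). For general integer variables, the lifting problems have ratio objectives (Wolsey 1976). Extending work of Wolsey (1977) and Gu et al. (2000), Atamtürk (2004) shows that superadditivity removes both the ratios and the dependence on the lifting sequence, and suggests that this could make the lifting of general integer variables efficient. The constructions in this line (Atamtürk 2003, Agra and Constantino 2007, Atamtürk and Günlük 2010, Li et al. 2026) give facets when a continuous variable is present or when the coefficients satisfy suitable conditions. We ask what dimension an efficient procedure can guarantee for every pure integer knapsack.

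We show that, under standard hypotheses on lattice problems, it can guarantee very little. The main result, Theorem 7, is an unconditional randomized reduction from the approximate shortest vector problem in dimension $m$ to the problem of finding *any* cut of dimension $10m$. The cut need not come from lifting. If it does, the procedure may choose the initial inequality, the variables, the values at which they are fixed, and the sequence. The reduction also applies when more than $10m$ coefficients are only required to be within an exponential factor of their best values. Corollary 8 lists the resulting lower bounds, each with the hypothesis it needs.

Earlier hardness results concern describing all facets (Karp and Papadimitriou 1982), recognizing a given inequality (Hartvigsen and Zemel 1992, Chen and Zhu 2022), or following a prescribed lifting sequence (Chen and Dai 2021). They all apply to the 0–1 knapsack set, so they do not prevent one from finding some facet quickly. Walter (2021) measures the face dimensions of cuts experimentally. The work closest to ours in spirit is Del Pia (2026), who shows that 0–1 programming over polytopes of Chvátal rank one is as hard as lattice problems. The sets considered here are full dimensional and trivially feasible.

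Our proof borrows two ideas. The contrast between a lattice with a short dual vector and a lattice that is dense everywhere underlies the cryptosystems of Ajtai and Dwork (1997) and Regev (2004). Approximating a lattice by one with a cyclic quotient is due to Paz and Schnorr (1987).

## 2. Sequential Lifting and the Dimension of a Cut

Consider the knapsack set

$$K=\Big\{(w,x)\in\mathbb Z_+\times\mathbb Z_+^n:\ cw+\sum_{i=1}^n a_ix_i\le b\Big\},\tag{1}$$

where the data are positive integers given in binary, $c,a_1,\dots,a_n\le b$, and $c$ does not divide $b$. Its LP relaxation $P$ is a simplex with the fractional vertex $(b/c,0)$. Let $\eta=\lfloor b/c\rfloor$.

**Definition 1.** A *cut* is an inequality that is valid for $K$ and is violated by some point of $P$. Its *dimension* is the dimension of the face of $\operatorname{conv}(K)$ that it defines.

Facets have dimension $n$. Lifting $w\le\eta$ with $x_1,x_2,\dots$ in this order gives the coefficients

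$$\alpha_i=\min\Big\{\frac{\eta-w-\sum_{j<i}\alpha_jx_j}{x_i}:\ (w,x)\in K,\ x_i\ge1,\ x_j=0\text{ for }j>i\Big\}.\tag{2}$$

Each step preserves validity and raises the dimension of the face by at least one (Wolsey 1976). We say that lifting is *sequence independent* on $S\subseteq\{1,\dots,n\}$ if all orders of the variables in $S$ give the same inequality when the other variables remain at zero. If no set is mentioned, then $S=\{1,\dots,n\}$.

**Proposition 1.** *For $3\le k\le n$, a cut of dimension at least $k$ can be computed in randomized time $2^{O(k\log\log k)}$ times a polynomial in the input size.*

**Proof.** The inequality $w+\sum_{i\le k}\alpha_ix_i\le\eta$ is valid for $K$, because setting $x_{k+1},\dots,x_n$ to zero preserves feasibility. It is violated at $(b/c,0)$ and has dimension at least $k$.

By (2), $0\le\alpha_i\le b$, and $\alpha_1,\dots,\alpha_i$ have a common denominator of at most $b^i$. Bisection and continued fractions therefore determine $\alpha_i$ from $O(k\log b)$ tests of the form $\alpha_i\le\lambda$. Each test is an integer linear feasibility problem in at most $k+1$ variables. Reis and Rothvoss (2023) solve such problems with $p$ variables in randomized time $(\log 2p)^{O(p)}$ times a polynomial. □

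**Remark 1.** Two neighboring sets admit much more. For 0–1 variables, the support of a fractional vertex contains a minimal cover whose inequality the vertex violates, and the algorithm of Zemel (1989) lifts it to a facet. If a nonnegative continuous variable is subtracted from the left-hand side of (1), then the $1/c$-MIR inequality is a facet-defining cut (Atamtürk 2004, Proposition 6).

Call $K$ *simple* if every $a_i$ divides $b$. In that case all vertices of $P$ other than $(b/c,0)$ belong to $K$, so every cut is violated at $(b/c,0)$. Introduce the slack

$$x_0=b-cw-\sum_{i=1}^n a_ix_i$$

and use $(x_0,\dots,x_n)$ as coordinates. After scaling, every cut of a simple knapsack reads

$$\sum_{i=0}^n\pi_ix_i\ge1.\tag{3}$$

Validity at the integral vertices of $P$ gives $\pi>0$.

**Definition 2.** Let $R\ge1$. A coefficient $\pi_i$ of (3) is *$R$-exact* if replacing it with any number smaller than $\pi_i/R$, while the other coefficients are kept, destroys validity.

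**Lemma 2.** *A cut (3) of dimension at least $k$ has more than $k$ coefficients that are $R$-exact for every $R\ge1$.*

**Proof.** Let $J$ index the variables that are positive somewhere on the face. The face lies in a hyperplane of $\mathbb R^J$, so $|J|\ge k+1$. For $i\in J$, any decrease of $\pi_i$ cuts off a point of the face. □

## 3. Knapsacks from Congruences

Let $N,Q,R$ be positive integers, let $g_1,\dots,g_n\in\{0,\dots,Q-1\}$, and put $g_0=0$. Consider the system

$$\sum_{i=0}^n x_i=N,\qquad \sum_{i=0}^n g_ix_i\equiv1\pmod Q,\qquad x\in\mathbb Z_+^{n+1}.\tag{4}$$

We associate a knapsack with (4) by setting

$$t=3RNQ,\qquad D=t-N,\qquad c=DQ,\qquad a_i=1+Dg_i,\qquad b=t\prod_{i=1}^n a_i\cdot(D+1).\tag{5}$$

These numbers have polynomial size. Each $a_i$ divides $b$, and $b\ge c$. Because $Q$ divides $t$ and $b/t\equiv1\pmod D$, we have $b\equiv t\pmod c$. In particular $b\equiv N\pmod D$ with $0<N<D$, so $c$ does not divide $b$. Thus (5) defines a simple knapsack $K$.

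**Lemma 3.** *(i) If (4) has no solution, then lifting is sequence independent for $K$, and a coefficient $\pi_i$ of a cut is $R$-exact if and only if $\pi_i\le R/t$.*

*(ii) If every $k$-element subset of $\{1,\dots,n\}$ contains the support of a solution of (4), then every cut has at most $k$ coefficients with $\pi_i\le R/t$.*

**Proof.** Write $\sigma(x)=\sum_{i=0}^nx_i$. A vector $x\in\mathbb Z_+^{n+1}$ represents a point of $K$ if and only if

$$\sigma(x)+D\sum_{i=0}^n g_ix_i\equiv t\pmod{DQ}\tag{6}$$

and $x_0+\sum_{i\ge1} a_ix_i\le b$. The last condition is automatic when $\sigma(x)\le t$, because $b\ge t\max_ia_i$.

We draw three conclusions from (6).

- Reducing it modulo $D$ shows that $\sigma(x)=N$ or $\sigma(x)\ge N+D=t$.
- For $\sigma(x)=N$, it is equivalent to the congruence in (4). Hence the points of $K$ with $\sigma(x)=N$ are exactly the solutions of (4).
- The points $te_0,\dots,te_n$ belong to $K$, because $Q$ divides $t$.

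(i) If (4) has no solution, then $\sigma(x)\ge t$ is valid. Together with the points $te_i$, this shows that (3) is valid if and only if $\pi_i\ge1/t$ for all $i$. The statement on $R$-exact coefficients follows.

Moreover $Q\ge2$, since otherwise $Ne_0$ would solve (4). Hence $t<2D\le c$ and $\eta=(b-t)/c$. In the original variables, $\sigma(x)\ge t$ therefore reads

$$w+\sum_{i=1}^n\frac{g_i}{Q}\,x_i\le\eta.\tag{7}$$

By induction along any lifting sequence, $x_i$ receives the coefficient $g_i/Q$. It receives at least this value because (7) is valid. It receives no more because $te_i$ is feasible for its lifting problem and satisfies (7) with equality.

(ii) Suppose $\pi_i\le R/t$ for more than $k$ indices. At least $k$ of them are nonzero, so they contain the support of a solution $x$ of (4). This is a point of $K$ with $\pi x\le RN/t<1$, a contradiction. □

## 4. Columns That Work in Every Subset

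To apply Lemma 3(ii), we need columns of which *every* small subset can represent a prescribed point, since the procedure is free to choose its variables. For the rest of the paper, norms are Euclidean, $m\ge2$, and

$$k=10m\le n,\qquad H=2n^2,\qquad V=mH^2.$$

Note that $3\sqrt m\,V\le n^6$. Draw $v_1,\dots,v_n$ independently and uniformly from $\{0,\dots,V-1\}^m$. For $S\subseteq\{1,\dots,n\}$, let $\bar v_S$ be the mean of the vectors $v_i$, $i\in S$, and let $\Gamma_S$ be the group generated by their differences.

**Lemma 4.** *With probability at least $1-2/n^2$, every set $S$ of $k$ indices has both of the following properties.*

*(a) The convex hull of $\{v_i:i\in S\}$ contains the ball of radius $1/k$ centered at $\bar v_S$.*

*(b) There is a positive integer $q\le H$ with $q\mathbb Z^m\subseteq\Gamma_S$.*

**Proof.** Fix a $1/(\sqrt m\,V)$-net of the unit sphere with at most $(3\sqrt m\,V)^m\le n^{6m}$ points. Suppose that some unit vector $u$ satisfies $u\cdot(v_i-v_j)<1$ for all $i,j\in S$. Since $\|v_i-v_j\|\le\sqrt m\,V$, some net point $u'$ then satisfies $|u'\cdot(v_i-v_j)|<2$ for all $i,j\in S$.

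Fix $u'$, $S$, and the least index $j\in S$, and condition on $v_j$. Some coordinate of $u'$ has absolute value at least $1/\sqrt m$. Hence each of the other $k-1$ vectors satisfies its inequality with probability at most $(4\sqrt m+1)/V\le n^{-2}$. A union bound over $u'$ and $S$ shows that such a pair $(u,S)$ exists with probability at most

$$n^{6m}\,n^{k}\,n^{-2(k-1)}=n^{2-4m}\le n^{-2}.$$

Outside this event, for every $S$ and every unit vector $u$, the $k$ numbers $u\cdot(v_i-\bar v_S)$ sum to zero and have range at least one. The largest of them is therefore at least $1/k$. This proves (a).

For (b), we first bound a point probability. Let $\theta:\mathbb Z^m\to\mathbb R/\mathbb Z$ be a homomorphism whose image is finite and has more than $H$ elements. We claim that $\theta(v_i)$ takes any given value with probability at most $2/H=n^{-2}$. Let $q_l$ be the order of $\theta(e_l)$.

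- If some $q_l\ge H$, condition on all coordinates except the $l$th. At most $V/H$ values of that coordinate qualify, so the probability is at most $1/H$.
- Otherwise, the residue of the $l$th coordinate modulo $q_l$ is within total variation distance $H/V$ of uniform, for every $l$. Uniform independent residues would make $\theta(v_i)$ uniform on the image of $\theta$. The probability is thus at most $1/H+mH/V=2/H$.

Now suppose that $S$ satisfies (a) but not (b). By (a), it contains a set $S_0$ of $m+1$ indices with affinely independent vectors. Hadamard's inequality gives $|\mathbb Z^m/\Gamma_{S_0}|\le(\sqrt m\,V)^m\le n^{6m}$. The finite group $\mathbb Z^m/\Gamma_S$ has exponent greater than $H$, so some $\theta$ as above vanishes on $\Gamma_S$.

This $\theta$ also vanishes on $\Gamma_{S_0}$. Given the vectors indexed by $S_0$, there are therefore at most $n^{6m}$ candidates for it, and each candidate prescribes $\theta(v_i)$ for all $i\in S\setminus S_0$. There are at most $n^k$ pairs $(S_0,S)$. The probability that some $S$ satisfies (a) but not (b) is thus at most

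$$n^{k}\,n^{6m}\,n^{-2(k-m-1)}=n^{2-2m}\le n^{-2}.\qquad\square$$

**Lemma 5.** *Let $S$ be a set of $k$ indices that satisfies (a) and satisfies (b) with the integer $q$. Let $N$ be a positive multiple of $H!$. If $p\in q\mathbb Z^m$ and $\|p-N\bar v_S\|\le N/(2k)$, then*

$$\sum_{i\in S}x_i=N,\qquad\sum_{i\in S}x_iv_i=p\tag{8}$$

*has a nonnegative integer solution.*

**Proof.** The point $p/N$ is the midpoint of $\bar v_S$ and a point of the ball in (a). Hence (8) has a real solution $\xi$ with $\xi_i\ge N/(2k)$ for all $i\in S$. For $j\in S$ we have $p-Nv_j\in q\mathbb Z^m\subseteq\Gamma_S$, so (8) also has an integer solution $x'$, possibly with negative entries.

By (a), the matrix of (8) has rank $m+1$. Its minors of order $m+1$ are determinants of differences of the $v_i$, so their absolute values are at most $n^{6m}$. By Cramer's rule, its real kernel has a basis of fewer than $k$ integer vectors $z_l$ with entries of absolute value at most $n^{6m}$.

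Write $\xi-x'=\sum_l\lambda_lz_l$ and put $x=x'+\sum_l\lfloor\lambda_l\rfloor z_l$. Then $x$ is an integer solution of (8), and $|x_i-\xi_i|\le kn^{6m}$ for all $i$. Since $N\ge(2n^2)!\ge2k^2n^{6m}$, it is nonnegative. □

## 5. Hardness of Lifting

For a full-rank lattice $L\subset\mathbb R^m$, let $\lambda_1(L)$ be the length of a shortest nonzero vector. The covering radius $\mu(L)$ is the largest distance from a point of $\mathbb R^m$ to $L$. The dual lattice is $L^*=\{z:z\cdot s\in\mathbb Z\text{ for all }s\in L\}$.

**Theorem 6** (Banaszczyk 1993). $\lambda_1(L)\,\mu(L^*)\le m/2$.

**Definition 3.** The input to *GapSVP with factor $\gamma$* is a rational basis of $L$ and a rational number $d>0$ such that either $\lambda_1(L)\le d$ or $\lambda_1(L)>\gamma d$. The task is to decide which case holds.

**Theorem 7.** *Let $m\ge2$, $n\ge10m$, and $R\ge1$ be integers. Suppose that a procedure returns a cut for every simple knapsack (1) with this value of $n$. Suppose also that, whenever lifting is sequence independent, the cut has dimension at least $10m$ or, more generally, has more than $10m$ coefficients that are $R$-exact.*

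*Then GapSVP with factor $n^{10}$ in dimension $m$ can be decided with $m$ calls to the procedure and error probability at most $2/n^2$. The knapsacks are constructed in randomized time polynomial in $n$, $\log R$, and the size of the input, and each answer is processed in polynomial time.*

**Proof.** By Lemma 2, it suffices to treat the guarantee on $R$-exact coefficients. Draw $v_1,\dots,v_n$ as in §4.

*Construction.* Let $\rho=3mV$ and $\Lambda=2d\rho L^*$. Use the Hermite normal form to compute an upper triangular matrix whose columns form a basis of $\Lambda$. Adding one of the first $m-1$ columns to the last column gives another upper triangular basis. Together with the original matrix, this yields $m$ bases. We build one knapsack for each such basis $T=(T_1,\dots,T_m)$.

Choose a positive multiple $N$ of $H!$, of polynomial size, such that $NT/(2\,H!)$ is integral and $N\ge2\|T^{-1}\|$ in the operator norm. Let $E$ be the cyclic shift, so that $Ee_j=e_{j+1}$ for $j<m$ and $Ee_m=e_1$. Define

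$$A=NT+E,\qquad y=\tfrac N2\,T_m\in H!\,\mathbb Z^m.$$

For every $z\in\mathbb R^m$ we have $\|Ez\|=\|z\|\le\frac N2\|Tz\|$. Hence

$$\tfrac N2\|Tz\|\le\|Az\|\le\tfrac{3N}2\|Tz\|.\tag{9}$$

In particular, $A$ is nonsingular, and the group $\mathbb Z^m/A\mathbb Z^m$ has order $Q=|\det A|$.

In this group, the last column of $A$ gives the relation $e_1=-2y$. For $j<m$, column $j$ expresses $e_{j+1}$ as an integer combination of $e_1,\dots,e_j$, because $T$ is upper triangular. The group is therefore cyclic with generator $y$. Substituting these relations gives, in polynomial time, numbers $g_i\in\{0,\dots,Q-1\}$ with $v_i\equiv g_iy$ modulo $A\mathbb Z^m$. For integer $x$,

$$\sum_{i=1}^ng_ix_i\equiv1\pmod Q\quad\Longleftrightarrow\quad\sum_{i=1}^nx_iv_i\in y+A\mathbb Z^m.\tag{10}$$

Call the procedure on the knapsack (5) and write the returned cut in the form (3). Answer "$\lambda_1(L)\le d$" if and only if at least one of the $m$ cuts has more than $k$ coefficients with $\pi_i\le R/t$.

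*Case 1: $\lambda_1(L)\le d$.* Let $s$ be a shortest nonzero vector of $L$. For the original basis, the numbers $s\cdot T_j/(2d\rho)$ are integers. They are not all even, since otherwise $s/2\in L$. Hence $s\cdot T_m/(2d\rho)$ is odd for at least one of the $m$ bases. Fix such a basis.

For every $z\in\mathbb Z^m$, the number $s\cdot T(z+e_m/2)$ is an odd multiple of $d\rho$. As $\|s\|\le d$, it follows that $\|T(z+e_m/2)\|\ge\rho$. Since $y=(Ae_m-e_1)/2$, inequality (9) gives

$$\|y+Az\|\ \ge\ \tfrac N2\rho-\tfrac12\ >\ N\sqrt m\,V.$$

On the other hand, $\|\sum_{i\ge1}x_iv_i\|\le N\sqrt m\,V$ whenever $x\ge0$ and $\sum_{i\ge0}x_i=N$. By (10), system (4) has no solution. By Lemma 3(i), lifting is sequence independent, so the returned cut has more than $k$ coefficients that are $R$-exact, and each of them is at most $R/t$. The answer is correct.

*Case 2: $\lambda_1(L)>n^{10}d$.* Assume the conclusion of Lemma 4. Fix any of the $m$ bases and any set $S$ of $k$ indices, and let $q$ be as in (b). Theorem 6 gives $\mu(\Lambda)\le\rho m/n^{10}$. By (9) and $n\ge10m$,

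$$\mu(qA\mathbb Z^m)\ \le\ H\cdot\frac{3N}2\cdot\frac{\rho m}{n^{10}}\ =\ \frac{36m^3N}{n^4}\ \le\ \frac N{2k}.$$

Hence some $p\in y+qA\mathbb Z^m$ lies within distance $N/(2k)$ of $N\bar v_S$. Since $y\in H!\,\mathbb Z^m$, we have $p\in q\mathbb Z^m$. Lemma 5 and (10) now give a solution of (4) with support in $S$.

Because $S$ was arbitrary, Lemma 3(ii) applies to each of the $m$ knapsacks. No returned cut has more than $k$ coefficients with $\pi_i\le R/t$, and the answer is correct. An error can thus occur only if the conclusion of Lemma 4 fails. □

We state the consequences under three hypotheses on randomized algorithms. Running times omit factors that are polynomial in the input size.

- **H1.** For every constant $C$, GapSVP with factor $m^C$ cannot be decided in polynomial time.
- **H2.** For every constant $C$, GapSVP with factor $m^C$ cannot be decided in time $2^{o(m)}$.
- **H3.** For every $0<\delta<1/2$, GapSVP with factor $2^{m^\delta}$ cannot be decided in time $2^{m^\delta}$.

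Hypothesis H1 is the usual worst-case assumption of lattice cryptography; see Peikert (2016). Hypotheses H2 and H3 say that block reduction cannot be improved substantially. With block size $\beta$, that method attains the factor $\beta^{O(m/\beta)}$ in time $2^{O(\beta)}$ (Schnorr 1987, Ajtai et al. 2001).

**Corollary 8.** *Fix $0<\varepsilon\le1$ and an integer $r\ge1$, and consider algorithms that return a cut for every simple knapsack.*

*(i) Under H1, no polynomial algorithm guarantees dimension at least $n^\varepsilon$. Nor does any guarantee at least $n^\varepsilon$ coefficients that are $2^n$-exact.*

*(ii) Under H2, no algorithm guarantees dimension at least $k$ on knapsacks with $n=k^r$ in time $2^{o(k)}$ times a polynomial.*

*(iii) Under H3, no polynomial algorithm guarantees dimension at least $(\log_2 n)^{2+\varepsilon}$ for all large $n$.*

*Each statement remains true if the guarantee is required only when lifting is sequence independent.*

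**Proof.** Apply Theorem 7 for large $m$. For (i), take $n=\lceil(10m+1)^{1/\varepsilon}\rceil$ and $R=2^n$. The factor and the running time are then polynomial.

For (ii), take $n=(10m)^r$ and $R=1$. The factor is polynomial and the time is $2^{o(m)}$.

For (iii), take $n=\lceil2^{(10m)^{1/(2+\varepsilon)}}\rceil$ and $R=1$. The factor and the time are both $2^{O(m^{1/(2+\varepsilon)})}$. □

**Remark 2.** By Proposition 1, the bound in (ii) is tight up to a factor $O(\log\log k)$ in the exponent. Under H2, the freedom to choose among polynomially many variables therefore gains little over lifting the first $k$ of them. In randomized polynomial time, Proposition 1 reaches dimension $\log n/\log\log\log n$. We do not close the gap between this value and the bound in (iii).

**Remark 3.** The lower bounds also hold for an algorithm that returns a list of cuts of which only one meets the guarantee, since the test in the proof can be applied to each. They hold for randomized algorithms that succeed with probability at least $2/3$, by repeating each call and taking the majority outcome of the test.

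**Remark 4.** Corollary 8 is conditional, and it is not an NP-hardness result. At the factors used here, GapSVP lies in $\mathrm{NP}\cap\mathrm{coNP}$ (Aharonov and Regev 2005).

**Remark 5.** Large coefficients are necessary for a single row, because (2) can be solved by dynamic programming in time polynomial in $n$ and $b$. They are not necessary for several rows. Split the equation $cw+x_0+\sum_ia_ix_i=b$ into one equation for each binary digit, linked by free integer carry variables. The resulting system has coefficients in $\{0,1,-2\}$. The carries are affine functions of $(w,x)$ and are integral on $K$, so the new integer set and its LP relaxation are affinely isomorphic to $K$ and $P$. Theorem 7 therefore applies to these systems as well.

## 6. Application: Superadditive Lifting and Corner Polyhedra

The lifting function of $w\le\eta$ is

$$\Phi(a)=\eta-\Big\lfloor\frac{b-a}{c}\Big\rfloor,\qquad 0\le a\le b.$$

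Every superadditive function $\phi\le\Phi$ yields the cut

$$w+\sum_{i=1}^n\phi(a_i)x_i\le\eta\tag{11}$$

(Atamtürk 2004, Theorem 5). Let $\bar\alpha_i$ be the coefficient that $x_i$ receives when it is lifted first. It is an upper bound on $\phi(a_i)$, and it can be computed in polynomial time because (2) then has only two variables. If lifting is sequence independent, the coefficients $\bar\alpha_i$ together give a facet. One might hope that, at least in this case, an efficiently constructed $\phi$ could recover many of them.

We also consider the one-row corner polyhedron of Gomory (1969), which is obtained from (1) by allowing $w$ to be any integer and taking the convex hull.

**Proposition 9.** *Assume H1 and fix $0<\varepsilon\le1$. No polynomial algorithm performs any one of the following tasks for all knapsacks (1).*

*(i) Return the values $\phi(a_1),\dots,\phi(a_n)$ of a superadditive function $\phi\le\Phi$ such that, if lifting is sequence independent, then $\phi(a_i)=\bar\alpha_i$ for at least $n^\varepsilon$ indices.*

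*(ii) Return a set $S$ on which lifting is sequence independent such that, if lifting is sequence independent on all variables, then $|S|\ge n^\varepsilon$.*

*(iii) Return an inequality (3) that is valid for the corner polyhedron and defines a face of it of dimension at least $n^\varepsilon$.*

**Proof.** (i) If $\phi(a_i)=\bar\alpha_i$, then (11) is tight at a point of $K$ in which $x_i$ is the only positive variable among $x_1,\dots,x_n$. These points and $(\eta,0)$ are affinely independent. Hence (11) has dimension at least $n^\varepsilon$ whenever lifting is sequence independent, contrary to Corollary 8(i).

(ii) The inequality $w+\sum_{i\in S}\bar\alpha_ix_i\le\eta$ is a cut. By the same argument, its dimension is at least $|S|$.

(iii) The returned inequality is a cut for $K$. The proof of Theorem 7 uses the dimension guarantee only for knapsacks (5) for which (4) has no solution. For these, the congruence (6) alone implies $\sigma(x)\ge t$, so this inequality is valid for the corner polyhedron. Since $\pi_i\ge1/t$ for all $i$, every point of the face has $\sigma(x)=t$. It is therefore a convex combination of the points $te_i$ and lies in $\operatorname{conv}(K)$. The cut thus has dimension at least $n^\varepsilon$, and the reduction applies unchanged. □

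Superadditivity serves as a certificate that separately computed coefficients are valid together. Proposition 9(ii) shows that, under H1, every efficient method of certifying sequence independence has a limit: on some knapsacks whose lifting is sequence independent on all $n$ variables, it certifies fewer than $n^\varepsilon$ of them.
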